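# Vanishing Random Perturbations of Search Directions and Convergence to Local Minimizers of Tame Functions

Claude

*Autonomous unpublished manuscript*

## PREFACE

Randomized descent methods can reach inf-stationary points by looking a fixed distance ahead, and noisy gradient methods avoid saddle points that are suitably nondegenerate. We show that for tame functions on $R^N$, such as semialgebraic or real-analytic ones, neither a fixed look-ahead nor nondegeneracy is needed.

The search direction is perturbed by a standard Gaussian vector. The stepsizes are of order $k^{-\gamma}$, $\gamma>0$, and are constant between consecutive powers of two. With probability 1, if the iterates are bounded, all their accumulation points are local minimizers. This holds for locally Lipschitz tame functions if $\gamma<1/(N+1)$ and a Metropolis acceptance test is used. It holds for the plain noisy gradient method on $C^3$ tame functions if $\gamma<2/(N+3)$. For $N\ge2$ neither bound on $\gamma$ can be raised.

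## 1. Introduction

This paper deals with randomized methods for minimizing a locally Lipschitz function $f:R^N\to R$ which is *tame*. By this we mean that its restriction to each cube is definable in an o-minimal structure on the real field (van den Dries and Miller (1996)). Semialgebraic and real-analytic functions are tame. So are the quasidifferentiable functions

$$f(x)=g\big(x,\max_{j\in J_1}h_{j1}(x),\dots,\max_{j\in J_M}h_{jM}(x)\big)\tag{1.1}$$

with finite $J_i$ and real-analytic $g$ and $h_{ji}$.

Kiwiel (1984) proved that for (1.1) two search directions per iteration, one of them random, make all accumulation points inf-stationary with probability 1 (w.p.1). Inf-stationarity of $\bar x$ means that $f'(\bar x;d)\ge0$ for all $d$. Later randomized methods with this aim include those of Pang et al. (2017), Le Thi et al. (2026) and Greenstein and Hallak (2026). Kiwiel's method relies on a fixed anticipation tolerance, which lets it jump over points where it would jam. It also admits a vanishing random perturbation of the search arcs, whose only task is to avoid ties. We ask whether a vanishing perturbation can replace anticipation altogether, and how fast it may vanish. For perturbations of fixed size this is classical random search (Solis and Wets (1981)).

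Most avoidance theorems for vanishing noise restrict the points to be avoided. Pemantle (1990), Brandière and Duflo (1996) and Mertikopoulos et al. (2020) require a negative Hessian eigenvalue. Bianchi et al. (2024) and Davis et al. (2026) obtain local minimizers for generic tame functions that are weakly convex or Clarke regular. Without regularity, bounded noise can be trapped (Li (2026), Li and Hu (2026)), although the latter paper also obtains avoidance of certain nonregular points by Gaussian noise. Degenerate points can attract the iterates even in one dimension (Karatapanis (2021)).

At the other extreme, logarithmically slow annealing finds global minimizers (Hajek (1988), Holley et al. (1989), Gelfand and Mitter (1991)). Large deviation estimates for a stepsize $t$ (Azizian et al. (2024)) are accurate only up to factors $e^{o(1/t)}$, so they do not decide what happens with polynomially decreasing stepsizes.

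We show that, for stepsizes of order $k^{-\gamma}$ held constant on dyadic ranges of $k$, the answer depends only on dimension and smoothness. W.p.1, a bounded sequence of iterates accumulates only at local minimizers in each of the following cases:

- $f$ is tame and locally Lipschitz, trial points pass an acceptance test, and $0<\gamma<1/(N+1)$ (Theorem 4.5);
- $f$ is tame and $C^3$, the method is gradient descent with isotropic Gaussian noise and no test, and $0<\gamma<2/(N+3)$ (Theorem 5.1).

Nothing is assumed about the stationary points. Both exponents are sharp for $N\ge2$, and above the first one even inf-stationarity can fail for a function (1.1) (Theorem 6.1).

The first method is a reversible Markov chain, to which we apply path and resistance estimates in the spirit of Holley et al. (1989) and Doyle and Snell (1984). The main difficulty is that the gradient method is irreversible, and its departure from reversibility may accumulate during an escape. Lemma 4.1 uses tameness to show that this does no harm.

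The method is stated in Section 2, and Section 3 gives the geometric facts we need. Convergence is proved in Section 4. Section 5 removes the test for smooth functions, Section 6 establishes sharpness, and Section 7 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\Delta$ for the Laplacian. Superscripts number vectors. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the problem, but not on the stepsize or on the points and levels considered.

## 2. Derivation of the method

Kiwiel (1984) illustrated jamming with the function

$$f(x)=x^3-\max\{0,-x\}.\tag{2.1}$$

Descent from a small $x>0$ converges to $0$, which is not inf-stationary. To pass such a point with short steps, a method must diffuse through a region where $f$ is nearly constant. We therefore allow increases of $f$ of the order of the stepsize.

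Let $d:R^N\to R^N$ be any locally bounded Borel map. For instance, $d(x)$ may be a negative subgradient, the solution of one direction finding subproblem, or zero.

**Algorithm 2.1.**

*Step 0 (Initialization).* Choose $x^1\in R^N$, $\tau>0$ and $\gamma>0$. Put $k=1$.

*Step 1 (Stepsize).* Put $t_k=\tau2^{-\gamma n}$, where $2^n\le k<2^{n+1}$.

*Step 2 (Randomized direction).* Draw an independent standard Gaussian vector $\xi^k$ and put $y^k=x^k+t_k(d(x^k)+\xi^k)$.

*Step 3 (Acceptance test).* Put $x^{k+1}=y^k$ with probability

$$\min\Big\{1,\ \exp\Big(\tfrac{2}{t_k}[f(x^k)-f(y^k)]+\tfrac12|\xi^k|^2-\tfrac12|\xi^k+d(x^k)+d(y^k)|^2\Big)\Big\},$$

and $x^{k+1}=x^k$ otherwise.

*Step 4.* Replace $k$ by $k+1$ and return to Step 1.

The iterations $2^n\le k<2^{n+1}$ form *epoch* $n$. Step 3 is the rule of Hastings (1970). For a fixed stepsize $t$ it makes the iteration reversible with respect to $e^{-2f/t}dx$.

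The following heuristic explains the exponents. Suppose that the only exit from a flat region of unit size is a channel of unit length and width $R$. Leaving it should take about $t^{-2}R^{1-N}$ steps. If $f$ may rise by $t$, every channel has width at least of order $t$ when $f$ is Lipschitz, and $\sqrt t$ when $f$ is smooth. This suggests escape times $t^{-(N+1)}$ and $t^{-(N+3)/2}$, which must fit into one epoch.

## 3. Sublevel sets of tame functions

We shall study bounded sequences, so we first make the domain compact. Given an integer $L\ge1$, multiply $f$ and $d$ by a semialgebraic $C^3$ function equal to $1$ on $[-2L,2L]^N$ and to $0$ outside $[-3L,3L]^N$. Extend the products with period $8L$ in each variable. Until Theorem 4.5, $f$ and $d$ denote these *periodized* data on the torus $\mathbb T=R^N/(8L\mathbb Z)^N$. Thus $f$ is Lipschitz and $d$ is bounded.

We recall the L-regular decomposition of Kurdyka (1992), in the version with parameters of Kurdyka and Parusiński (2006, Section 1).

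**Lemma 3.1.** *Let $\{D_a\}$ be a definable family of subsets of a bounded set in $R^N$. There is $C$ such that each $D_a$ is a union of at most $C$ cells, depending definably on $a$, with the following properties. Any two points of a cell are joined in it by a curve of length at most $C$. Each cell either has volume zero or, in one of finitely many orthonormal coordinate systems, has the form*

$$\{(x',s):x'\in D',\ \alpha(x')<s<\beta(x')\},\tag{3.1}$$

*where $D'$ is open and $\alpha,\beta$ are $C^1$ with gradients bounded by $C$.*

A *minimal set* is a connected component of a set $\{f\le h\}\subset\mathbb T$ on which $f\equiv h$.

**Lemma 3.2.** *There are finitely many minimal sets, and all their points are local minimizers. For $z\in\mathbb T$ and $R\in(0,1)$ there are points $z_0=z,z_1,\dots,z_n$ in $\{f\le f(z)\}$ such that $z_n$ lies in a minimal set, $|z_{i+1}-z_i|\le R$ and $n\le C/R$. No point is within distance $R$ of more than $C$ of them.*

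*Proof.* A sublevel set has finitely many components, so each is relatively open. Hence points of minimal sets are local minimizers. The set of local minimum values is countable and definable, hence finite. This proves the first assertion.

The component of $\{f\le f(z)\}$ containing $z$ is compact, and any minimizer of $f$ over it lies in a minimal set. By Lemma 3.1, applied in a period cube, this component is a union of boundedly many cells of bounded inner diameter. Their closures have a connected intersection graph. This gives a chain with $n\le C/R$. In a shortest chain $|z_i-z_j|>R$ whenever $|i-j|\ge2$, which yields the last assertion. ∎

The next lemma will give a Poincaré inequality on each of a small number of pieces.

**Lemma 3.3.** *Let $\{D_a\}$ be as in Lemma 3.1. For every $a$ and $\eta\in(0,1/2)$ there are at most $C\log^N(1/\eta)$ maps $\psi:(0,1)^N\to D_a$, each $C$-Lipschitz, whose images cover $D_a$ up to volume $\eta$. Each $\psi$ carries Lebesgue measure to a measure whose density varies by a factor of at most $2^N$ on the image of $\psi$.*

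*Proof.* For $N=1$ use affine maps onto intervals. For $N>1$ it suffices to treat a cell (3.1). Discard the part where $\beta-\alpha\le c\eta$. Split the remaining base into $O(\log(1/\eta))$ dyadic sets $\{w<\beta-\alpha\le2w\}$. They belong to a definable family with parameters $(a,w)$, so the induction hypothesis applies to them, with $c\eta$ in place of $\eta$. For each resulting map $\psi'$ put

$$\psi(z',s)=\big(x',\ \alpha(x')+s[\beta(x')-\alpha(x')]\big),\qquad x'=\psi'(z').$$

This map is locally $C$-Lipschitz on a convex set, hence $C$-Lipschitz. Its image density is that of $\psi'$ divided by $\beta-\alpha$. Since the widths $w$ have a bounded sum, the total volume lost is at most $\eta$ when $c$ is small. ∎

## 4. Convergence

We first analyze a fixed small stepsize $t$. Put

$$\Lambda=\log(1/t),\qquad H=t\Lambda^3.$$

Group the iterations into *blocks* of $\ell$ steps, and let $K$ be the transition kernel of one block on $\mathbb T$. With Section 5 in mind, we use only the following properties. They involve a length $R\in[t,\sqrt t]$, nonnegative kernels $K_0,K_1$, and a weight $\pi$ with $c\le\pi e^{2f/t}\le C$.

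**(P1)** The measure $\pi(x)dx\,K_0(x,dy)$ is symmetric, and $K_0\le K\le(1+\delta)K_0+K_1$, where $\delta=Rt^{1/3}$ and $K_1(x,\mathbb T)\le e^{-\Lambda^5}$.

**(P2)** If $|x-x'|\le3R$, then $K_0(x,\cdot)$ and $K_0(x',\cdot)$ dominate a common measure of mass $c$.

**(P3)** $K\varphi(x)\le(1-c)\varphi(x)+Ct^{-N}\int\varphi\,dy$ for all $\varphi\ge0$.

**(P4)** With probability at least $1-e^{-c\Lambda^2}$, all iterates of a block started at $x$ satisfy $f\le f(x)+t\Lambda^2$, and all its steps have length at most $t\Lambda^3$.

**(P5)** Each set $B_z=\{y:|y-z|\le R,\ f(y)\le f(z)+Ct\}$ has volume at least $cR^N$.

Algorithm 2.1 has these properties with $\ell=1$, $R=t$, $\pi=e^{-2f/t}$, $K_0=K$ and $K_1=0$. Indeed, (P1) is reversibility. The density of accepted moves from $x$ is at most $Ct^{-N}$ everywhere and at least $ct^{-N}$ within distance $4t$ of $x$, which gives (P2) and (P3). Lipschitz continuity and Gaussian tails give (P4) and (P5).

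Given a level $h$, normalize the weight by setting $\mu(dx)=e^{2h/t}\pi(x)dx$. Let $\sigma(dx,dy)=\mu(dx)K_0(x,dy)$. For bounded Borel $\varphi$ define

$$e_\varphi(x)=\int(\varphi(x)-\varphi(y))^2K_0(x,dy),\qquad \mathcal E(\varphi)=\int e_\varphi\,d\mu.$$

Integration against the common measure in (P2) gives

$$(\varphi(x)-\varphi(x'))^2\le C\,[e_\varphi(x)+e_\varphi(x')]\quad\text{if }|x-x'|\le3R.\tag{4.1}$$

The following energy estimate is immediate when $K=K_0$. Its point is that it survives the perturbation allowed in (P1). Integrating over superlevel sets is a standard device for elliptic equations (Talenti (1976)).

**Lemma 4.1.** *Let $A\subset D\subset\{f>h-H\}$ be Borel sets. Suppose that a Borel function $g:\mathbb T\to[0,U]$ vanishes outside $D$ and satisfies $g-Kg\le1_A$ on $D$. Then, for small $t$,*

$$\mathcal E(g)\le4U\mu(A)+2U^2e^{-\Lambda^4/2}.$$

*Proof.* Define the flux through level $s$, the largest flux, and the variation by

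$$F(s)=\iint_{g(x)>s\ge g(y)}(g(x)-g(y))\,d\sigma,\qquad F^*=\sup_sF(s),\qquad V=\iint|g(x)-g(y)|\,d\sigma.$$

All are finite, and $F(s)=0$ for $s<0$. For $s\ge0$ integrate $g-Kg\le1_A$ over $\{g>s\}\subset D$ with respect to $\mu$. By symmetry, $K_0$ contributes exactly $F(s)$. Since $0\le K-K_0\le\delta K_0+K_1$ and $\mu(D)\le Ce^{2\Lambda^3}$, we get

$$F^*\le\mu(A)+\delta V+Ue^{-\Lambda^4}.\tag{4.2}$$

If $g_I$ denotes the truncation of $g$ to an interval $I$ of length $w$, then

$$\mathcal E(g_I)\le\iint(g_I(x)-g_I(y))(g(x)-g(y))\,d\sigma=2\int_IF(s)\,ds\le2wF^*.\tag{4.3}$$

It remains to bound $V$ in terms of $F^*$.

Cover $\{h-H<f<h+t\Lambda^4\}$ by $O(\Lambda^4)$ layers $\{a\le f<a+t\}$. On each layer the density of $\mu$ varies by a bounded factor. Apply Lemma 3.3 to the layers with $\eta=e^{-2\Lambda^4}$. We obtain images $P_1,\dots,P_J$, with $J\le\Lambda^C$, which cover $D$ up to $\mu$-measure $e^{-\Lambda^4}$.

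Let $\psi$ parametrize $P_j$. Draw $z,z'$ independently and uniformly from the unit cube, and divide the segment $[z,z']$ into $\lceil C/R\rceil$ equal parts. Each division point has density at most $2^N$, and consecutive ones have images within distance $R$. Summing (4.1) along the segment, with the Cauchy–Schwarz inequality, and taking expectations, we obtain

$$\iint_{P_j\times P_j}(\varphi(x)-\varphi(x'))^2\,d\mu\,d\mu\le CR^{-2}\mu(P_j)\,\mathcal E(\varphi).$$

Let $s_j$ be a $\mu$-median of $g$ on $P_j$. Apply this inequality to the truncations of $g$ to $[s_j,s_j+w]$ and $[s_j-w,s_j]$. By (4.3),

$$\mu\big(P_j\cap\{|g-s_j|\ge w\}\big)\le\frac{CF^*}{R^2w}\quad\text{for all }w>0.\tag{4.4}$$

Cut $(0,U]$ at the points $s_j$ and $s_j\pm2^{-i}U$, $0\le i\le\lceil2\Lambda^4\rceil$. This gives at most $\Lambda^C$ intervals $I=(a,b]$. An interval of length $w$ either satisfies $w\le Ue^{-\Lambda^4}$ or lies at distance at least $w$ from every $s_j$. Use the bound on $\mu(D)$ in the first case and (4.4) in the second. In both cases

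$$w\,\mu\{g\in I\}\le CJF^*/R^2+Ue^{-\Lambda^4/2}.$$

Pairs $(x,y)$ whose values are separated by a cut point, including $0$, contribute at most $\Lambda^CF^*$ to $V$. Pairs with both values in $I$ contribute at most $(2wF^*\mu\{g\in I\})^{1/2}$, by (4.3) and the Cauchy–Schwarz inequality. Therefore

$$V\le\Lambda^C\big(F^*/R+Ue^{-\Lambda^4/2}\big).$$

Since $\delta\Lambda^C/R=t^{1/3}\Lambda^C\to0$, inequality (4.2) yields $F^*\le2\mu(A)+Ue^{-\Lambda^4/2}$. Now use (4.3) with $I=[0,U]$. ∎

Fix an open neighborhood $G$ of the union of the minimal sets. Let $t$ be so small that $G$ contains all points within distance $R$ of that union.

**Lemma 4.2.** *If $\varphi$ vanishes on $G$ and $|x-z|\le R$, then*

$$\varphi(x)^2\le Ce_\varphi(x)+CR^{-N-1}e^{2(f(z)-h)/t}\,\mathcal E(\varphi).$$

*Proof.* Take the chain of Lemma 3.2 and arbitrary points $x_i\in B_{z_i}$. Then $x_n\in G$, so (4.1) gives

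$$\varphi(x)^2\le Ce_\varphi(x)+\frac CR\sum_{i=0}^ne_\varphi(x_i).$$

Average each $x_i$ over $B_{z_i}$. These sets have volume at least $cR^N$ and bounded overlap, and on them the density of $\mu$ is at least $ce^{-2(f(z)-h)/t}$. ∎

We next show that the chain with kernel $K$ hardly climbs on its way to $G$.

**Lemma 4.3.** *Start the chain at any $x$. The probability that it visits $\{f\ge f(x)+H\}$ strictly before its first visit to $G$ is at most $e^{-c\Lambda^2}$.*

*Proof.* Assume $x\notin G$. Put $h=f(x)$, $D=\{f>h-H\}\setminus G$ and $A=D\cap\{f\ge h+H\}$. Let $g(y)$ be the probability of hitting $A$ from $y$ before leaving $D$. Lemma 4.1 applies with $U=1$ and gives $\mathcal E(g)\le Ce^{-2\Lambda^3}$.

Apply Lemma 4.2 with both points equal to $y$, and integrate over $\{f\le h+t\Lambda^2\}$:

$$\int_{f\le h+t\Lambda^2}g^2\,dy\le CR^{-N-1}e^{2\Lambda^2}\mathcal E(g)\le e^{-\Lambda^3}.$$

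By (P3) and (P4),

$$g(x)=Kg(x)\le(1-c)g(x)+Ct^{-N}e^{-\Lambda^3/2}+e^{-c\Lambda^2}.$$

Hence $g(x)\le Ce^{-c\Lambda^2}$.

If the chain leaves $D$ without entering $G$, then $f$ has dropped by at least $H$, and we repeat the argument from the new point. There are at most $C/H$ repetitions. This factor is absorbed by decreasing $c$. ∎

**Lemma 4.4.** *From any starting point, the expected number of blocks before the chain enters $G$ is at most $CR^{-N-1}$.*

*Proof.* Cover $\mathbb T$ by $O(R^{-N})$ closed cubes of diameter at most $R$. Fix one of them, $Q$, with $A=Q\setminus G$ nonempty. Let $z$ minimize $f$ on $Q$, and put $h=f(z)$ and $D=\{f>h-H\}\setminus G$. Then $\mu(A)\le CR^N$.

Let $g(y)$ be the expected number of visits to $A$ from $y$ before leaving $D$, and let $U=\sup g$. For fixed $t$ the Gaussian steps give $\inf_yK(y,G)>0$, so $1\le U<\infty$. We have $g=1_A+Kg$ on $D$. By the Markov property, $U=\sup_Ag$.

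Choose $x\in A$ with $g(x)\ge U-1$. Then $K(U-g)(x)\le2$, whence

$$e_g(x)\le U\int|g(x)-g(y)|\,K(x,dy)\le3U.$$

Lemmas 4.1 and 4.2 now give

$$(U-1)^2\le CU+CR^{-N-1}\big(UR^N+U^2e^{-\Lambda^4/2}\big).$$

Thus $U\le C/R$ for small $t$.

After leaving $D$, the chain returns to $A$ before visiting $G$ with probability at most $1/2$, by Lemma 4.3. The expected total number of visits to $A$ before entering $G$ is therefore at most $2U$. Sum over the cubes. ∎

We can now return to the original function and prove our first main result.

**Theorem 4.5.** *Let $f:R^N\to R$ be tame and locally Lipschitz, and let $0<\gamma<1/(N+1)$. Then w.p.1, if the sequence $\{x^k\}$ of Algorithm 2.1 is bounded, the values $f(x^k)$ converge and every accumulation point of $\{x^k\}$ is a local minimizer of $f$.*

*Proof.* We first treat periodized data, with any starting index and starting point. For a minimal set $Z$, let $S_\eta(Z)$ be the component of $\{f<f(Z)+\eta\}$ containing $Z$. As $\eta\downarrow0$, the closures of these sets decrease to a connected subset of $\{f\le f(Z)\}$ containing $Z$, that is, to $Z$. Fix $\eta$ so small that the sets $S_{3\eta}(Z)$ are pairwise disjoint, and put $G=\bigcup_ZS_\eta(Z)$.

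Divide epoch $n$ into blocks, completing the last one with fictitious steps if necessary. Call the epoch *good* if the following hold:

(i) every block satisfies the bounds in (P4);

(ii) the event of Lemma 4.3 occurs within the epoch from no block start;

(iii) some block starts in $G$.

In epoch $n$, $\Lambda$ is of order $n$. By Lemmas 4.3 and 4.4 and Markov's inequality, the epoch fails to be good with probability at most

$$C2^ne^{-cn^2}+C\ell R^{-N-1}2^{-n}.\tag{4.5}$$

Here $\ell R^{-N-1}=t^{-(N+1)}$, so (4.5) is summable. W.p.1 all late epochs are good.

In a late good epoch, $f$ rises by at most $2H<\eta/2$ between any block start and the next block start in $G$, or the end of the epoch. Along each individual step $f$ varies by less than $\eta/2$. Hence a stretch of this kind starting in $S_\eta(Z)$ stays in $S_{2\eta}(Z)$, and one starting in $S_{2\eta}(Z)$ stays in $S_{3\eta}(Z)$. Such stretches can meet $G$ only in $S_\eta(Z)$.

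By (iii), a late good epoch therefore ends in some $S_{2\eta}(Z)$. Every later epoch stays in $S_{3\eta}(Z)$ and again ends in $S_{2\eta}(Z)$. Letting $\eta\downarrow0$ along a sequence, we find that w.p.1 $\operatorname{dist}(x^k,Z)\to0$ for some minimal set $Z$.

For the original data, $t_k|\xi^k|\to0$ w.p.1. If the iterates stay in $[-L,L]^N$, all trial points from some index $k_0$ on lie in $[-2L,2L]^N$. From then on the sequence coincides with the periodized one started at $x^{k_0}$ with the same random inputs. There are countably many pairs $(L,k_0)$, so Lemma 3.2 completes the proof. ∎

## 5. Modifications

Step 3 requires function values. For smooth $f$ we may take $d=-\nabla f$ and accept every trial point. This gives the noisy gradient method

$$x^{k+1}=x^k-t_k\nabla f(x^k)+t_k\xi^k,\tag{5.1}$$

with $t_k$ as in Step 1. Any other isotropic noise variance reduces to this one by rescaling $f$ and $\tau$.

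**Theorem 5.1.** *Let $f:R^N\to R$ be tame and $C^3$, for instance real-analytic, and let $0<\gamma<2/(N+3)$. Then w.p.1, if the sequence (5.1) is bounded, the values $f(x^k)$ converge and every accumulation point of $\{x^k\}$ is a local minimizer of $f$.*

*Proof.* Periodize $f$, and use the gradient of the periodized function in (5.1). Its first three derivatives are bounded. We verify (P1)–(P5) with

$$\ell=\lceil1/t\rceil,\qquad R=\sqrt t,\qquad \pi=\exp\big(-2f/t+|\nabla f|^2/2\big).$$

We compute in $R^N$. All kernels are periodic and descend to $\mathbb T$.

Let $q(x,y)$ be the Gaussian density of one step. By the error bound for the trapezoidal rule,

$$\log\frac{\pi(x)q(x,y)}{\pi(y)q(y,x)}=\frac{2[f(y)-f(x)]-\langle\nabla f(x)+\nabla f(y),y-x\rangle}{t}=O\Big(\frac{|y-x|^3}{t}\Big).$$

Put $q_0(x,y)=\min\{q(x,y),\pi(y)q(y,x)/\pi(x)\}$, and let $K_0$ be the $\ell$-th power of this kernel. Then $K_0\le K$, and $K_0$ is symmetric with respect to $\pi$. On paths whose steps all have length at most $t\Lambda^3$, the products of $q$ and of $q_0$ differ by a factor of at most $e^{Ct\Lambda^9}\le1+\delta$. The remaining paths have probability at most $\ell e^{-c\Lambda^6}$. They define $K_1$. This proves (P1).

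For (P2), let $X_i$ be the iterates from $x$, and put $X_i'=X_i+(1-i/\ell)(x'-x)$ (compare Arnaudon et al. (2006)). Then $X_0'=x'$ and $X_\ell'=X_\ell$. The conditional mean of $X'_{i+1}$ differs from $X_i'-t\nabla f(X_i')$ by at most $Ct|x-x'|$, and its covariance is $t^2I$. So the relative entropy of $K(x,\cdot)$ with respect to $K(x',\cdot)$ is at most $C\ell|x-x'|^2\le C$. Two probability measures with relative entropy at most $C$ dominate a common measure of mass $e^{-C}/2$ (Bretagnolle and Huber (1979)). Since $K-K_0$ has mass $o(1)$, (P2) follows.

The last step of a block has density at most $Ct^{-N}$, which gives (P3).

For one step from $x$ to $y$ we have

$$[f(y)-f(x)]/t\le-|\nabla f(x)|^2+\langle\nabla f(x),\xi\rangle+Ct(1+|\xi|^2).$$

Gaussian integration gives $E\,e^{[f(y)-f(x)]/t}\le e^{Ct}$. Thus $e^{f(X_i)/t-Cti}$ is a supermartingale, and its maximal inequality yields the bound on $f$ in (P4). The bound on the steps was obtained above.

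Finally, $f(y)\le f(z)+Ct$ on the half-ball $|y-z|\le R$, $\langle\nabla f(z),y-z\rangle\le0$. This gives (P5).

Now $\ell R^{-N-1}=O(t^{-(N+3)/2})$, so (4.5) is again summable, and the proof of Theorem 4.5 applies. ∎

## 6. Sharpness of the exponents

In both examples below, noise pushes the iterates toward the wide part of a valley and away from its only exit. A related drift along flat valleys was studied by Blanc et al. (2020).

**Theorem 6.1.** *Let $N\ge2$, and let $x^1$ and $\tau$ be arbitrary.*

*(a) If $\gamma>1/(N+1)$, there is a function (1.1) with polynomial data for which Algorithm 2.1 with $d=0$ generates, with positive probability, a bounded sequence with no inf-stationary accumulation point.*

*(b) If $2/(N+3)<\gamma\le1/2$, there is a polynomial for which (5.1) converges with positive probability to a point that is not a local minimizer.*

*Proof.* Write $x=(u,v)\in R\times R^{N-1}$. In each part we choose a large integer $m$ and then a much larger odd integer $p$.

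(a) Attach a horn to the example (2.1):

$$f(u,v)=u^p-\max\{0,-u\}+\sum_{i=1}^{N-1}\max\{0,\ v_i-u^m,\ -v_i-u^m\}.$$

No point with $u\ge0$ is inf-stationary. Indeed, $(-u,-mv)$ is a descent direction for $u>0$, and $(-1,0)$ is one for $u=0$.

Put $\kappa=m(N-1)-2$. Choose $B$ and $\eta>0$ such that

$$(N-1)B>\kappa(\kappa+1),\qquad(1+2\eta)B<m\kappa.$$

Let $\omega$ be smooth and even, equal to $s^2/2$ for $|s|\le1+\eta$ and constant for large $|s|$, with $|\omega'|\le1+2\eta$. For $u>0$ define

$$W=u^{-\kappa}-Bu^{2m-\kappa-2}\sum_i\omega(v_i/u^m).$$

As $u\downarrow0$, uniformly in $v$, we have $W\sim u^{-\kappa}$ and $\partial_uW\sim-\kappa u^{-\kappa-1}$. The second derivatives of $W$ are $O(u^{-\kappa-2})$, and the third are $O(u^{-\kappa-2-m})$. Moreover, for small $u$,

$$\Delta W\le-cu^{-\kappa-2}\quad\text{if }|v_i|\le(1+\eta)u^m\text{ for all }i.\tag{6.1}$$

Let $r=(t\Lambda^4)^{1/m}$, $\rho=t^{2/p}$ and $\widetilde W=\chi(u/\rho)W$. Here $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

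Consider a step from $x$ to $x^+$ with $r\le u\le3\rho$. Let $y=x+t\xi$ be the trial point and $a(\xi)$ its acceptance probability. Almost everywhere $\nabla a=-2a_+\nabla f(y)$, where $a_+=a1_{\{f(y)>f(x)\}}$. Expand $\widetilde W$ to second order and integrate by parts against the Gaussian density. The event $|\xi|>\Lambda$ contributes less than any power of $t$, so

$$\begin{aligned}E\big[\widetilde W(x^+)-\widetilde W(x);\,|\xi|\le\Lambda\big]={}&\tfrac{t^2}2\Delta\widetilde W(x)\,Ea+o(t^2u^{-\kappa-2})\\&-2t\,E\big[a_+\langle\nabla f(y),\nabla\widetilde W(x)+\tfrac t2\nabla^2\widetilde W(x)\xi\rangle;\,|\xi|\le\Lambda\big].\end{aligned}\tag{6.2}$$

The term $u^p$ of $f$ contributes $o(t^2u^{-\kappa-2})$. The rest of $\nabla f(y)$ is a sum of vectors $n_i=(-mu^{m-1}(1+o(1)),\pm e_i)$, one for each positive summand of $f(y)$ indexed by $i$. Here $e_i$ is the $i$-th unit vector. By the choice of $B$,

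$$\langle n_i,\nabla W(x)\rangle\ge cu^{m-\kappa-2}\ge ct\Lambda^4u^{-\kappa-2}.\tag{6.3}$$

Suppose $u\le\rho$. Then (6.3) dominates the Hessian correction in (6.2), so every $n_i$ contributes negatively. If $|v_i|\le(1+\eta)u^m$ for all $i$, then (6.1) and $Ea\ge c$ make (6.2) negative. Otherwise some $n_i$ is present for all $|\xi|\le\Lambda$. Moves mainly along the outward direction $\pm e_i$ show that $Ea_+\ge c$. Then (6.3) dominates the Laplacian term, and (6.2) is again negative.

For $\rho\le u\le3\rho$ we still have $\langle n_i,\nabla\widetilde W\rangle\ge0$, because $\chi'\le0$. Hence (6.2) is at most $Ct^2\Lambda\rho^{-\kappa-2}$. For $u>3\rho$ its left side is zero.

Thus, while $u\ge r$, the expected increase of $r^\kappa\widetilde W$ on the event $|\xi|\le\Lambda$ is at most

$$b_k=\Lambda^Ct_k^{\,N+1-2/m-2(\kappa+2)/p}.$$

Choose $m$ and $p$ so that $\sum b_k<\infty$. The function $r^\kappa\widetilde W$ is nonnegative, does not increase when $t$ is reduced, and is at least $1/2$ for $0<u<r$.

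Start at a large index $k_0=2^{n_0}$ in the open set $\{u>1/2,\ f<1\}$, where $\widetilde W=0$. The algorithm is in this set at time $k_0$ with positive probability. By optional stopping, the conditional probability that $u$ ever falls below $r$, or that $|\xi^k|>\Lambda$ ever occurs, is at most $\sum_{k\ge k_0}(2b_k+e^{-c\log^2k})$. This tends to zero as $k_0\to\infty$.

It remains to prove boundedness. The set $\Omega=\{u\ge0,\ f\le3\}$ is compact and contains no local minimizer. Periodize with $\Omega\subset[-L,L]^N$, and choose $G$ disjoint from $\Omega$. By Lemma 4.3 and (P4), with probability tending to $1$, the rise of $f$ in each epoch $n\ge n_0$ is at most $2H$, up to and including a first visit to $G$. These bounds sum to less than $1$ for large $n_0$. So while $u>0$ the iterates remain in $\Omega$ and never visit $G$. This proves (a).

(b) Let $m\ge9$ be odd and put $\kappa=(m-1)(N-1)/2$. Define

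$$f=f_0+u^p,\qquad f_0=(u^{2m}+|v|^{2m})|v|^2,\qquad\Phi=u^2-(m-1)|v|^2.$$

The origin is not a local minimizer, since $f(u,0)=u^p$. On $\{\Phi\ge0\}$ we have

$$\langle\nabla f_0,\nabla\Phi\rangle=4|v|^2\big(u^{2m}-(m^2-1)|v|^{2m}\big)\ge0.$$

On the axis $v=0$ we have $\Delta(\Phi^\kappa)=-2\kappa u^{2\kappa-2}$. Put $W=\max\{\Phi,0\}^\kappa+\varepsilon|x|^{2\kappa}$ with $\varepsilon>0$ small. Then $W$ is $C^3$ and homogeneous of degree $2\kappa$, and $\Delta W<0$ at nonzero points of the axis. Also $\langle\nabla f_0,\nabla W\rangle\ge0$, with strict inequality off the axis.

By compactness there is $B>0$ such that $\frac12\Delta W-B\langle\nabla f_0,\nabla W\rangle\le-c$ on the unit sphere. With $r=(Bt)^{1/(2m+2)}$, homogeneity gives

$$\tfrac{t^2}2\Delta W-t\langle\nabla f_0,\nabla W\rangle\le-ct^2|x|^{2\kappa-2}+Ct^2r^{2\kappa-2}\quad\text{for all }x.\tag{6.4}$$

Let $\rho_k=k^{-2\gamma/p}$, $t=t_k$ and $|x^k|\le\rho_k$. Then $|\nabla f(x^k)|=o(1)$, $|x^k|^p=O(t^2)$ and $t=o(r)$. By Taylor's formula, the expected increment of $W$ differs from the left side of (6.4) by $o(t^2\max\{|x^k|,r\}^{2\kappa-2})$. Therefore

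$$E[W(x^{k+1})\mid x^k]\le(1-ct^2/\rho_k^2)\,W(x^k)+Ct^2r^{2\kappa-2}.$$

Put $Y_k=W(x^k)/\rho_k^{2\kappa}$. We have $(\rho_k/\rho_{k+1})^{2\kappa}\le1+C/k$, while $kt_k^2/\rho_k^2\to\infty$ because $\gamma\le1/2$. So for large $k$, as long as $|x^k|\le\rho_k$,

$$E[Y_{k+1}\mid x^k]\le Y_k+b_k,\qquad b_k=Ct_k^{\,2+(\kappa-1)/(m+1)-4\kappa/p}.$$

The exponent can be made arbitrarily close to $(N+3)/2>1/\gamma$, so we may arrange that $\sum b_k<\infty$.

Choose a large $k_0$ with $\sum_{k\ge k_0}b_k\le\varepsilon/4$. With positive probability $Y_{k_0}\le\varepsilon/4$. Since $|x^k|>\rho_k$ implies $Y_k>\varepsilon$, optional stopping shows that, with conditional probability at least $1/2$, $|x^k|\le\rho_k$ for all $k\ge k_0$. On this event $x^k\to0$. ∎

## 7. Conclusions

For tame functions, a vanishing Gaussian perturbation of one search direction can replace both anticipation and nondegeneracy assumptions. For $N\ge2$ the critical stepsize exponent is $1/(N+1)$ for Lipschitz functions with an acceptance test, and $2/(N+3)$ for the gradient method on $C^3$ functions. The admissible stepsizes are not square summable, and Theorem 6.1 shows that the dependence on dimension is inherent in these methods.

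Some questions are not settled here. We have not treated the critical exponents themselves, stepsizes that change at every iteration, or anisotropic noise. Nor do we know whether the acceptance test can be dropped for nonsmooth functions. Near a kink the subgradient method is far from reversible, so property (P1) would need a substitute.

## References

Arnaudon M., A. Thalmaier and F.-Y. Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math. 130, 223–233.

Azizian W., F. Iutzeler, J. Malick and P. Mertikopoulos (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In: Proc. 41st International Conference on Machine Learning.

Bianchi P., W. Hachem and S. Schechtman (2024). Stochastic subgradient descent escapes active strict saddles on weakly convex functions. Math. Oper. Res. 49.

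Blanc G., N. Gupta, G. Valiant and P. Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. In: Proc. 33rd Conference on Learning Theory.

Brandière O. and M. Duflo (1996). Les algorithmes stochastiques contournent-ils les pièges? Ann. Inst. H. Poincaré Probab. Statist. 32, 395–427.

Bretagnolle J. and C. Huber (1979). Estimation des densités: risque minimax. Z. Wahrsch. Verw. Gebiete 47, 119–137.

Davis D., D. Drusvyatskiy and L. Jiang (2026). Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. Found. Comput. Math.

Doyle P.G. and J.L. Snell (1984). Random Walks and Electric Networks. Mathematical Association of America, Washington.

van den Dries L. and C. Miller (1996). Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540.

Gelfand S.B. and S.K. Mitter (1991). Recursive stochastic algorithms for global optimization in $R^d$. SIAM J. Control Optim. 29, 999–1018.

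Greenstein D. and N. Hallak (2026). Achieving directional-stationarity from a single random direction step. arXiv:2605.22045.

Hajek B. (1988). Cooling schedules for optimal annealing. Math. Oper. Res. 13, 311–329.

Hastings W.K. (1970). Monte Carlo sampling methods using Markov chains and their applications. Biometrika 57, 97–109.

Holley R.A., S. Kusuoka and D.W. Stroock (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal. 83, 333–347.

Karatapanis K. (2021). One-dimensional system arising in stochastic gradient descent. Adv. Appl. Probab. 53, 575–607.

Kiwiel K.C. (1984). Randomized search directions in descent methods for minimizing certain quasi-differentiable functions. CP-84-56, International Institute for Applied Systems Analysis, Laxenburg, Austria.

Kurdyka K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In: Real Algebraic Geometry, Lecture Notes in Math. 1524, pp. 316–322, Springer, Berlin.

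Kurdyka K. and A. Parusiński (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. Adv. Stud. Pure Math. 43, 137–177.

Le Thi H.A., V.N. Huynh and T. Pham Dinh (2026). A unified approach for finding directional stationary points of DC programs. arXiv:2605.15838.

Li J. (2026). Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.

Li S. and J. Hu (2026). Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.

Mertikopoulos P., N. Hallak, A. Kavis and V. Cevher (2020). On the almost sure convergence of stochastic gradient descent in non-convex problems. In: Advances in Neural Information Processing Systems 33.

Pang J.-S., M. Razaviyayn and A. Alvarado (2017). Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. 42, 95–118.

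Pemantle R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18, 698–712.

Solis F.J. and R.J.-B. Wets (1981). Minimization by random search techniques. Math. Oper. Res. 6, 19–30.

Talenti G. (1976). Elliptic equations and rearrangements. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 3, 697–718.
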